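# Identifying level-1 phylogenetic networks from quartet concordance factors without computer algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quartet concordance factors are widely used to infer phylogenetic networks under incomplete lineage sorting. Solís-Lemus and Ané determined which hybridizations of a level-1 network can be detected from these data, and which branch lengths and inheritance probabilities can be recovered. Their proof, and the later treatments of the full result, rely on computer algebra. Here we give a short proof that can be checked by hand. One lemma on cut edges isolates a cycle, and opening the cycle into a path gives all of its concordance factors. Once the inheritance probability is fixed, the other parameters follow by substitution and one small linear system. Identifiability thus becomes a question about a single unknown, which in the hardest good diamond satisfies a linear equation. The proof gives unique solutions for all good diamonds and larger cycles, with one explicit exceptional set. With at least five taxa, it also locates the hybrid node of a diamond for all parameter values.

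---

When species exchange genes, their history is a network. Incomplete lineage sorting (ILS) allows gene trees to disagree with that network and with one another. This disagreement can be summarized by the probabilities of the three unrooted gene trees on each set of four taxa, the quartet concordance factors (CFs). A method that works from CFs can only recover those features of the network that the CFs determine.

Solís-Lemus and Ané [1] described these features for level-1 networks, according to the size of each cycle and the number of taxa around it. They used Macaulay2 to compare systems of CF equations and to count independent equations, which shows that parameters are determined up to finitely many choices. Further computations appear in [2]. Baños [3] classified the induced 4-taxon networks and recovered the cycles with at least four nodes, and the hybrid nodes of those with at least five, but did not treat numerical parameters. The most complete analysis is that of Allman, Baños, Garrote-Lopez and Rhodes [4], who obtain rational formulas for parameters. It starts from the theorem of [3] and depends on computations in Singular and Macaulay2. Recent work on more general networks [5] draws on these level-1 results, and work on 5-taxon gene trees [6] is again computational.

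Here we prove the identifiability theorem of [1] directly from the coalescent model. We use no elimination theory, dimension counts or classification of small networks, and we assume no earlier identifiability result. The statements are in the main text and complete proofs are in S1 Text.

## Models

### Phylogenetic networks

Let $\mathcal N$ be a binary rooted phylogenetic network on $n\ge4$ taxa. As usual, the root is the only node that lies on every root-to-leaf path. We work with the semi-directed network, so the root is regarded as a point inside an edge and is not counted as a node. We assume that $\mathcal N$ has *level 1*: no two undirected cycles share an edge. The cycles are then node-disjoint, and each contains exactly one hybrid node together with both of its parent edges [3, Lemma 3].

An edge $e$ has length $t_e$ in coalescent units, and we write $x_e=\exp(-t_e)$. As in [1], we assume throughout:

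**A1.** Tree edges have length in $(0,\infty)$, hybrid edges have length in $[0,\infty)$, and inheritance probabilities lie in $(0,1)$.

**Quartet CFs under ILS.** One gene lineage starts at each taxon and moves toward the root [7]. Any two lineages in the same edge coalesce at rate 1. At a hybrid node, each lineage independently chooses a parent edge according to the inheritance probabilities. An edge of infinite length lies above the root. We write $\mathrm{CF}(ab|cd)$ for the probability that the unrooted gene tree on $a,b,c,d$ is $ab|cd$.

**Parameters around one hybridization.** Fix a cycle with $k$ nodes $v_0,v_1,\dots,v_m$ in circular order, where $m=k-1$ and $v_0$ is the hybrid node. The third edge $e_i$ at $v_i$ is a cut edge. It leads to a *block* $X_i$ of $n_i\ge1$ taxa, and this part of the network may contain any number of other cycles. We denote by

- $\gamma$ and $\delta=1-\gamma$ the inheritance probabilities of the hybrid edges $v_1v_0$ and $v_mv_0$,
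- $r$ and $s$ the values of $x_e$ on these two edges,
- $x_{ij}$ the product of the $x_e$ along $v_i,v_{i+1},\dots,v_j$, for $1\le i\le j\le m$, and
- $x=x_{12}$ and $y=x_{23}$, when these exist.

A pair of taxa from $X_i$ acts on the CFs around the cycle through one number $\lambda_i>0$, defined in Section A.2. The quantity $-\log\lambda_i$ is the transformed branch length of [1]. It is the length of $e_i$ itself if the far end of $e_i$ lies on no cycle and separates the pair.

The *parameters of the cycle* are $\gamma$, the $x_{i,i+1}$, the $\lambda_i$ of the blocks with $n_i\ge2$, and $r,s$ if $n_0\ge2$. When $n_0=1$, no CF involves $r$ or $s$. For $k=4$, our $(n_1,n_2,n_3,n_0)$ are called $(n_0,n_1,n_2,n_3)$ in [1].

## Results

Theorems 1 and 2 together form the identifiability theorem of [1]. A statement holds *generically* if it fails only on a parameter set of measure zero.

**Detecting a hybridization and its direction.** Let $\mathcal N'$ be obtained by deleting either hybrid edge of the cycle and suppressing nodes of degree 2. The hybridization is *detectable* if no choice of parameters on $\mathcal N'$ gives the same CFs as $\mathcal N$.

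**Theorem 1.**

- **(a)** If $k=2$, the hybridization is never detectable.
- **(b)** Let $k=3$ and let two blocks be singletons. Then $\mathcal N'$ reproduces all CFs if one of its edges may have a length of arbitrary sign. This length is positive if $n_0=1$ or $t_{e_0}\ge\log(5/4)$, and the hybridization is then not detectable. In particular, it is not generically detectable.
- **(c)** Let $k=3$ and let at most one block be a singleton. Then the hybridization is generically detectable. It is always detectable if $n_1,n_2\ge2$. If $n_0,n_1\ge2$, it is detectable whenever $\gamma(1-r)\ne\delta(2-x-s)$, and symmetrically if $n_0,n_2\ge 2$.
- **(d)** If $k\ge4$, the hybridization is always detectable.
- **(e)** Let $k\ge4$, and let the blocks and their circular order be given. If $n\ge5$, the CFs always determine which node is the hybrid. If $n=4$, they never do.

**Identifiability of branch lengths and inheritance probabilities.** Now fix the topology of $\mathcal N$. A parameter is *identifiable* if it takes the same value in all parameter vectors that give the same CFs. The negative statements below are made under the generic condition $r,s<1$. They mean that a whole interval of values of $\gamma$ gives the same CFs. One more generic condition will be needed:
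$$\gamma(2-x-r)\ne\delta(2-y-s).\tag{1}$$

**Theorem 2.**

- **(a)** If $k\ge5$, the parameters of the cycle are identifiable.
- **(b)** (*Good diamonds.*) Let $k=4$. The parameters of the cycle are identifiable if $n_1\ge2$ or $n_3\ge2$. They are also identifiable if $n_0,n_2\ge2$ and (1) holds.
- **(c)** (*Bad diamond I, or $n=4$.*) If $k=4$ and $n_0=n_1=n_3=1$, then $\gamma$ is not identifiable. The CFs depend on the cycle only through $\gamma(1-x)$, $\delta(1-y)$ and, if $n_2\ge 2$, $\lambda_2$. These quantities are identifiable.
- **(d)** (*Bad diamond II.*) If $k=4$, $n_0\ge2$ and $n_1=n_2=n_3=1$, then $\gamma$ is not identifiable. If $\lambda_0$ is known and (1) holds, the other five parameters are identifiable.
- **(e)** If $k\le3$, then $\gamma$ is not identifiable. In a *good triangle* ($k=3$ and all $n_i\ge2$) with $\lambda_0$ known, there are at most two solutions for the other six parameters.
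- **(f)** Consider a cut edge with at least two taxa on each side. Its length is identifiable if each of its ends lies on no cycle, on a cycle with identifiable parameters, or on a bad diamond I.

**The whole topology.** The same formulas also recover the network when its blocks are not given. This goes beyond [1] and is due to [3, 4].

**Corollary 3.** For $n\ge5$ and generic parameters, the CFs determine the semi-directed network obtained by contracting all cycles with $k\le3$ and suppressing nodes of degree 2. They also determine which of its nodes come from triangles with at most one singleton block.

## Discussion

**Relation to earlier proofs.** Several ingredients are not ours.

- Exchangeability of lineages and the reduction to at most two taxa per block are used in [1–4]. Formulas equivalent to those of Lemma 2 appear in [1, 2].
- The quantities $\gamma(1-x)$ and $\delta(1-y)$, and the exceptional equation in Theorem 1(c), are in [1].
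- Reading a cycle from the order of three CFs is the method of [3].
- The product test (S10), and its value when $n_1,n_2\ge2$, are in [4].
- The recovery of splits in Corollary 3 follows ideas of [3, 9].

The simplification comes from treating $\gamma$ as the only unknown, through the identities (S7) and (S9). These replace the computations for the parameters of diamonds and triangles, and they prove the positive and negative statements together. We have not seen the exceptional set in (1) elsewhere, nor a test for the hybrid node of a diamond that is valid for all parameter values.

**Two necessary qualifications.** Theorem 1(b) cannot be strengthened to "never detectable". On four taxa with $n_0=2$, formula (S4) allows $\mathrm{CF}(00|12)<1/3$, which is impossible on the tree $\mathcal N'$. This phenomenon is known [3, 4]. Also, identifiability of the good triangle must be read as finiteness, which is what [1] establishes. Section C.2 gives an example with two solutions.

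**Network model and assumptions.** Lemma 1 holds for networks of any level. The statements about a single cycle therefore remain true whenever that cycle is attached to the rest of the network by cut edges. We do not study the position of the hybrid node in a triangle, for which see [4].

---

# S1 Text: Supplementary Material

## A. Quartet CFs around a hybridization

### A.1 Removing a cut edge

Define
$$z(ab|cd)=\tfrac32\bigl(1-\mathrm{CF}(ab|cd)\bigr).$$
This number is positive and, being affine in the CF, can be computed by conditioning. When $\mathrm{CF}(ac|bd)=\mathrm{CF}(ad|bc)$, both equal $z(ab|cd)/3$, so $z(ab|cd)$ determines all three CFs.

We use two properties of the coalescent. First, if two of the four original lineages coalesce with each other, the quartet pairs them. Second, if three original lineages reach the same point uncoalesced, they are exchangeable from then on. The three quartets are then equally likely, and $z=1$.

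In this subsection, lineages may start at arbitrary nodes, the root may be a node, and edges may have length 0. Let $e=uw$ be a cut edge, and let $\mathcal N_u$ be the component of $\mathcal N-e$ that contains $u$. It keeps the root of $\mathcal N$ if it contains it, and is rooted at $u$ otherwise. For lineages $a,b$ starting in $\mathcal N_u$, let $\varphi_u(a,b)$ be the value of $z(ab|uu)$ in $\mathcal N_u$, where the last two lineages start at $u$. Define $\mathcal N_w$ and $\varphi_w$ in the same way.

**Lemma 1.**

- **(i)** If at most one of the four lineages starts in $\mathcal N_w$, the CFs equal those in $\mathcal N_u$ with that lineage, if any, started at $u$.
- **(ii)** If $a,b$ start in $\mathcal N_u$ and $c,d$ start in $\mathcal N_w$, then $\mathrm{CF}(ac|bd)=\mathrm{CF}(ad|bc)$ and
$$z(ab|cd)=\varphi_u(a,b)\,x_e\,\varphi_w(c,d).$$

*Proof.* (i) If $\mathcal N_u$ contains the root of $\mathcal N$, a lineage from $\mathcal N_w$ reaches $u$ without meeting any other, and the claim follows. Otherwise, at least three lineages move toward $u$ inside $\mathcal N_u$. Either two of them coalesce on the way, which fixes the quartet, or all reach $u$ and the quartet is uniform. Neither outcome depends on anything beyond $u$.

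(ii) Suppose a side, say $\mathcal N_w$, does not contain the root of $\mathcal N$. By the two properties above, $\varphi_w(c,d)$ is then the probability that $c,d$ reach $w$ uncoalesced.

If the root is in $\mathcal N_u$, then $c,d$ reach $u$ uncoalesced with probability $x_e\varphi_w(c,d)$, and they then behave as two lineages started at $u$. Otherwise the quartet is $ab|cd$. This gives both claims. A root in $\mathcal N_w$ is symmetric. If the root lies inside $e$, both pairs reach it uncoalesced with probability $\varphi_u x_e\varphi_w$. The quartet is uniform in that event and is $ab|cd$ otherwise. ∎

For example, let four lineages start at points $a,b,c,d$, in this order, on a path rooted anywhere. Let $t\ge0$ be the distance from $b$ to $c$, and take that segment as $e$. Both factors $\varphi$ equal 1, because each has three lineages starting at one point. We obtain the familiar tree formula [8]:
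$$\mathrm{CF}(ab|cd)=1-\tfrac23\exp(-t),\qquad \mathrm{CF}(ac|bd)=\mathrm{CF}(ad|bc)=\tfrac13\exp(-t).\tag{S1}$$

### A.2 Opening the cycle

Write $e_i=v_iw_i$. For a pair $a,b\in X_i$, put
$$\lambda_i=x_{e_i}\,\varphi_{w_i}(a,b).$$
If $w_i$ lies on no cycle and separates $a$ from $b$, then Lemma 1(i) moves $a$ to $w_i$, and so $\varphi_{w_i}(a,b)=1$. Inside CF and $z$, the symbol $i$ now stands for any taxon of $X_i$, and $ii$ for a chosen pair.

**Lemma 2.** The CFs of four taxa of which at least three lie in $X_i$ depend only on $\mathcal N_{w_i}$. All other CFs are determined by the following formulas, in which $1\le i<j<l<l'\le m$ for the indices that appear.

With one taxon from $X_0$:
$$\mathrm{CF}(0i|jl)-\mathrm{CF}(0j|il)=\gamma(1-x_{ij}),\qquad \mathrm{CF}(0l|ij)-\mathrm{CF}(0j|il)=\delta(1-x_{jl}),\tag{S2}$$
$$z(ii|0j)=\lambda_i(\gamma+\delta x_{ij}),\qquad z(jj|0i)=\lambda_j(\gamma x_{ij}+\delta).\tag{S3}$$

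With two taxa from $X_0$:
$$\begin{aligned}z(00|ij)&=\lambda_0\bigl[\gamma^2r\,x_{1i}+\delta^2s\,x_{jm}+\gamma\delta(3-x_{ij})\bigr],\\ z(00|ii)&=\lambda_0\lambda_i\bigl[\gamma^2r\,x_{1i}+\delta^2s\,x_{im}+2\gamma\delta\bigr].\end{aligned}\tag{S4}$$

With no taxon from $X_0$:
$$\begin{gathered}z(ij|ll')=x_{jl},\qquad z(ii|jj)=\lambda_i\lambda_jx_{ij},\\ z(ii|jl)=\lambda_ix_{ij},\qquad z(jj|il)=\lambda_j,\qquad z(ll|ij)=\lambda_lx_{jl}.\end{gathered}\tag{S5}$$

In (S3)–(S5), the two quartets not shown have equal CFs.

*Proof.* The first claim is Lemma 1(i). For the rest, apply Lemma 1 to $e_0,\dots,e_m$ in turn. This removes everything outside the cycle and moves the lineages of $X_i$ to $v_i$, at the cost of a factor $\lambda_i$ for each pair. Now condition on the hybrid edge chosen by each lineage at $v_0$. The cycle opens into the path
$$v_0'\ \overset{r}{\text{———}}\ v_1\ \text{———}\ v_2\ \cdots\ v_m\ \overset{s}{\text{———}}\ v_0'',$$
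to which (S1) applies.

With no lineage from $X_0$, this gives (S5). A single lineage from $X_0$ starts at $v_0'$ with probability $\gamma$ and at $v_0''$ with probability $\delta$, which gives (S2) and (S3). Two lineages start both at $v_0'$, both at $v_0''$, or at opposite ends, with probabilities $\gamma^2$, $\delta^2$ and $2\gamma\delta$. The corresponding values of $z(00|ij)$ are $rx_{1i}$, $sx_{jm}$ and $(3-x_{ij})/2$, also when $i=j$. This gives (S4). ∎

The position of the root plays no part in (S1). By induction on the number of cut edges, the same argument shows that no CF depends on it.

Lemma 2 also tells us how to change parameters without changing the CFs. Rescaling $x_{e_i}$ multiplies the $\lambda_i$ of all pairs in $X_i$ by a common factor, and A1 allows any factor close to 1. So, for small changes, we may treat each $\lambda_i$ as a free parameter, and we need only preserve (S2)–(S5) for one choice of pairs.

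### A.3 Identities for $k\ge4$

By (S2) on the blocks $0,1,2,3$, the CFs determine the positive numbers
$$p=\gamma(1-x),\qquad q=\delta(1-y).$$
Suppose $n_0\ge2$, and put $(A,B,C)=\lambda_0(\gamma^2r,\ \delta^2s\,x_{3m},\ \gamma\delta)$. Indexing by the omitted block, (S4) reads
$$\begin{aligned}z_1&:=z(00|23)=xA+B+(3-y)C,\\ z_2&:=z(00|13)=A+B+(3-xy)C,\\ z_3&:=z(00|12)=A+yB+(3-x)C.\end{aligned}\tag{S6}$$
The CFs determine $P=(z_2-z_1)/p$ and $Q=(z_2-z_3)/q$. Subtracting rows of (S6) gives
$$\gamma P=A+yC,\qquad \delta Q=B+xC,\qquad z_2=\gamma P+\delta Q+\Delta C,\tag{S7}$$
where $\Delta=3-x-y-xy>1-x>0$. Given $\gamma,x,y$, these equations yield $C$, then $A$ and $B$. So the linear system (S6) is invertible. For $k=4$, the first two equations say that
$$P=\lambda_0(\gamma r+\delta y),\qquad Q=\lambda_0(\delta s+\gamma x).$$

### A.4 Identities for $k=3$

Put $(A,B,C)=\lambda_0(\gamma^2r,\ \delta^2s,\ \gamma\delta)$, $\alpha=\gamma+\delta x$ and $\beta=\gamma x+\delta$. Lemma 2 lists six quantities:
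$$\begin{aligned}z(11|02)&=\lambda_1\alpha,& z(00|12)&=A+B+(3-x)C,\\ z(22|01)&=\lambda_2\beta,& z(00|11)&=\lambda_1(A+xB+2C),\\ z(11|22)&=\lambda_1\lambda_2x,\qquad& z(00|22)&=\lambda_2(xA+B+2C).\end{aligned}\tag{S8}$$
We have $\alpha+\beta=1+x$ and $\alpha\beta=x+\gamma\delta(1-x)^2$. Since $4-(1+x)(3-x)=(1-x)^2$, we also have
$$\frac{z(00|11)}{\lambda_1}+\frac{z(00|22)}{\lambda_2}-(1+x)\,z(00|12)=(1-x)^2C.\tag{S9}$$
Given $x,\lambda_1,\lambda_2$, the right column of (S8) therefore yields $C$, then $A+B$ and $(1-x)(A-B)$. This linear system is invertible too.

## B. Topology identifiability

### B.1 Presence of the hybridization: Theorem 1(a)–(d)

Sets with at least three taxa in one block have the same CFs in $\mathcal N$ and $\mathcal N'$, provided we keep the parameters of each $\mathcal N_{w_i}$.

**$k=2$.** The only other quantity is $z(00|11)=\lambda_0\lambda_1f$, where $f=\gamma^2r+\delta^2s+2\gamma\delta\le1$. In $\mathcal N'$, a single edge $e$ joins $w_0$ to $w_1$. By Lemma 1(ii), setting $x_e=x_{e_0}fx_{e_1}<1$ reproduces all CFs. This proves (a).

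**$k=3$.** In $\mathcal N'$, the three blocks are attached to one node by cut edges $e_i'$, with pair factors $\lambda_i'$. Lemma 1 gives $z(ii|jl)=\lambda'_i$ and $z(ii|jj)=\lambda'_i\lambda'_j$ for $\{i,j,l\}=\{0,1,2\}$.

Suppose that only $X_i$ has more than one taxon. In $\mathcal N$, the only remaining quantity is $z(ii|jl)=\lambda_if$, with $f$ read from (S8). It is reproduced by $x_{e_i'}=x_{e_i}f$. If $i\ne0$, then $f$ is $\alpha$ or $\beta$, and $f<1$. If $i=0$, then $f\le1+\gamma\delta(1-x)<5/4$. This proves (b).

Suppose instead that $n_i,n_j\ge2$. All parameters on $\mathcal N'$ satisfy
$$z(ii|jj)-z(ii|jl)\,z(jj|il)=0.\tag{S10}$$
On $\mathcal N$, substituting (S8) shows that the left side equals
$$\begin{cases}-\lambda_1\lambda_2\,\gamma\delta(1-x)^2&\text{for }(i,j)=(1,2),\\ \lambda_0\lambda_1\,\gamma\delta(1-x)\bigl[\delta(2-x-s)-\gamma(1-r)\bigr]&\text{for }(i,j)=(0,1).\end{cases}$$
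The case $(0,2)$ is symmetric. This proves (c).

**$k\ge4$.** Take taxa from $X_0,X_1,X_2,X_3$. By (S2), $\mathrm{CF}(02|13)$ is strictly smaller than both other CFs. In $\mathcal N'$, a cut edge separates these taxa as $01|23$ or as $03|12$. By Lemma 1(ii), $\mathrm{CF}(02|13)$ then equals one of the other two. This proves (d). ∎

### B.2 Direction of the hybridization: Theorem 1(e)

**$n=4$.** The three CFs sum to 1, so they are determined by $p$ and $q$. Always $p,q>0$ and $p+q<1$. Every such pair is attained, by choosing any $\gamma\in(p,1-q)$. The possible CF vectors are thus exactly those in which the quartet pairing opposite blocks has the strictly smallest CF, and that CF is positive. This set does not depend on which node is the hybrid.

**$k\ge5$.** By (S2) and (S5), four taxa from distinct blocks have a unique smallest CF if and only if one of them is in $X_0$. Since $k\ge5$, no other block is common to all such sets.

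**$k=4$ and $n\ge5$.** Some block $Y$ contains a pair of taxa, with factor $\lambda$. Let $U,W$ be its neighbors and $O$ the opposite block. Without knowing the hybrid node, we can compute
$$z_U=z(YY|OW),\qquad z_O=z(YY|UW),\qquad z_W=z(YY|OU),$$
$$P=\frac{z_O-z_U}{\mathrm{CF}(YU|OW)-\mathrm{CF}(YO|UW)},\qquad Q=\frac{z_O-z_W}{\mathrm{CF}(YW|OU)-\mathrm{CF}(YO|UW)}.$$
The denominators are $p$ and $q$ in some order. We claim that the test
$$P\ge z_O\quad\text{and}\quad Q\ge z_U\tag{T}$$
holds if and only if the hybrid block is $O$ or $U$.

- *Hybrid block $O$.* Take $(O,U,Y,W)=(X_0,X_1,X_2,X_3)$. Then $(z_U,z_O,z_W)=\lambda(1-q,\ 1,\ 1-p)$ and the denominators are $q,p$. So $P=Q=\lambda$, and (T) holds.

- *Hybrid block $U$.* Take $(U,Y,W,O)=(X_0,X_1,X_2,X_3)$. Then $(z_U,z_O,z_W)=\lambda(x,\ \gamma+\delta x,\ \gamma+\delta xy)$ and the denominators are $p,q$. So $P=\lambda>z_O$ and $Q=\lambda x=z_U$, and (T) holds. Note that $Q<z_O$.

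- *Hybrid block $W$.* The mirror image of the last remark gives $P<z_O$, and (T) fails.

- *Hybrid block $Y$.* Take $(Y,U,O,W)=(X_0,X_1,X_2,X_3)$, so that $P,Q$ are those of Section A.3. From (S7) and $z_U=z_O-\gamma(1-x)P$, we get
$$P-z_O=\delta\,(P-Q-\lambda\gamma\Delta),\qquad Q-z_U=\gamma\,(Q-xP-\lambda\delta\Delta).$$
The two expressions in parentheses sum to $(1-x)P-\lambda\Delta$. This is negative, because $P=\lambda(\gamma r+\delta y)<\lambda$ and $1-x<\Delta$. So (T) fails.

By symmetry, the test "$Q\ge z_O$ and $P\ge z_W$" holds if and only if the hybrid block is $O$ or $W$. The two tests together determine the hybrid block. ∎

### B.3 The whole topology: Corollary 3

Exclude the parameters for which one of the following happens:

- $z(ab|cd)=1$ for a quartet $ab|cd$ separated by a cut edge $e$;
- the two differences in some instance of (S2) coincide;
- the inequality in Theorem 1(c), or its mirror image, fails for some triangle.

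These form a null set. For the first condition, this is because $z(ab|cd)$ is proportional to $x_e$.

Let $T$ be the tree obtained by contracting all cycles and suppressing nodes of degree 2. Consider a bipartition $S|S'$ of the taxa with $|S|,|S'|\ge2$. We claim that it is a split of $T$ if and only if $\mathrm{CF}(ac|bd)=\mathrm{CF}(ad|bc)$ for all distinct $a,b\in S$ and $c,d\in S'$.

Splits of $T$ have this property by Lemma 1(ii). If $S|S'$ is incompatible with a split of $T$, then a cut edge separates some $ac|bd$, and the two CFs differ by $1-z(ac|bd)\ne0$. If $S|S'$ is compatible with all splits of $T$ but is not one of them, it divides the branches at some node into two groups of at least two. That node is a cycle with $k\ge4$. Choosing $a,b,c,d$ from four of its blocks, including $X_0$, gives three distinct CFs by (S2). This proves the claim.

So $T$ is determined, and with it the blocks of every cycle with $k\ge4$. For $k=4$, the smallest CF on the four blocks gives their circular order, and Section B.2 gives $X_0$. For $k\ge5$, Section B.2 finds $X_0$ without using the order. By (S2), the smallest CF on $0,i,j,l$ then shows which of $i,j,l$ lies between the other two, and this gives the order. Finally, (S10) tests each node of degree 3 that has at most one singleton block. ∎

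## C. Parameter identifiability

### C.1 Cycles with $k\ge4$: Theorem 2(a)–(d)

*The CFs and $\gamma$ determine all parameters of the cycle.* Indeed, (S2) gives every $x_{i,i+1}$, and (S3) then gives $\lambda_i$ for $i\ge1$. If $n_0\ge2$, (S7) gives $A,B,C$, and hence $\lambda_0,r,s$. It remains to decide when $\gamma$ is determined.

**$k\ge5$.** Formula (S5) gives $x_{23}=z(12|34)$, and (S2) on the blocks $0,2,3,4$ gives $\gamma(1-x_{23})$. This determines $\gamma$ and proves (a).

**$k=4$ with $n_1\ge2$ or $n_3\ge2$.** By symmetry, let $n_1\ge2$. Then
$$\frac{z(11|02)}{z(11|23)}=\frac{\gamma+\delta x}{x}=1+\frac px.$$
This determines $x$, and so $\gamma=p/(1-x)$.

**$k=4$ with $n_0\ge2$ and $\lambda_0$ known.** Since $\Delta=2(1-x)+2(1-y)-(1-x)(1-y)$, the last equation of (S7) becomes
$$z_2+\lambda_0pq=\gamma\,(P+2\lambda_0q)+(1-\gamma)(Q+2\lambda_0p).\tag{S11}$$
Everything here is known except $\gamma$. The coefficient of $\gamma$ is
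$$P-Q+2\lambda_0(q-p)=\lambda_0\bigl[\delta(2-y-s)-\gamma(2-x-r)\bigr],$$
which is nonzero under (1). So $\gamma$ is determined. This proves the second claim of (d).

**$k=4$ with $n_0,n_2\ge2$.** By (S4) and (S5), $z(00|22)/z(22|13)=xA+yB+2C$. Combining this with (S6) gives
$$z_1+z_3-z_2-\frac{z(00|22)}{z(22|13)}=(1-x)(1-y)\,C=\lambda_0\,pq.$$
So $\lambda_0$ is determined, and the previous case applies. This completes (b).

**Bad diamond I, or $n=4$.** Lemma 2 lists only $p$, $q$ and, if $n_2\ge2$,
$$z(22|13)=\lambda_2,\qquad z(22|01)=\lambda_2(1-p),\qquad z(22|03)=\lambda_2(1-q).$$
Every $\gamma\in(p,1-q)$ gives the same values, with $x=1-p/\gamma$ and $y=1-q/\delta$. This proves (c).

**Bad diamond II.** Lemma 2 lists only $p,q,z_1,z_2,z_3$. Change $\gamma$ slightly, set $x=1-p/\gamma$ and $y=1-q/\delta$, and solve (S6) for $A,B,C$. The resulting $\lambda_0,r,s$ vary continuously with $\gamma$, so they remain admissible. No CF has changed. This completes (d). ∎

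### C.2 Cycles with $k\le3$: Theorem 2(e)

**$k=2$.** The cycle enters only through $\lambda_0\lambda_1(\gamma^2r+\delta^2s+2\gamma\delta)$. A small change of $\gamma$ is absorbed by $\lambda_0$.

**$k=3$.** We preserve all six expressions in (S8). For a singleton block, $\lambda_i$ is a dummy positive variable, and we preserve more than is needed. Fixing the left column amounts to fixing $\lambda_1\alpha$, $\lambda_2\beta$ and
$$\rho=\frac{z(11|02)\,z(22|01)}{z(11|22)}-1=\frac{\alpha\beta}{x}-1=\gamma\delta\,\frac{(1-x)^2}{x}>0.$$
The function $(1-x)^2/x$ decreases from $\infty$ to $0$ on $(0,1)$. So each $\gamma$ determines $x$, then $\lambda_1$ and $\lambda_2$, and then $A,B,C$ by Section A.4. All of these vary continuously with $\gamma$. Every $\gamma$ near the true value therefore gives admissible parameters with the same CFs.

**Good triangle with $\lambda_0$ known.** The CFs determine $\rho$ and
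$$D=z(00|12),\qquad E_1=\frac{z(00|11)}{z(11|02)},\qquad E_2=\frac{z(00|22)}{z(22|01)}.$$
We have $x=\alpha+\beta-1$ and $(1-x)^2C=\lambda_0\rho x$. So (S9) and the relation $\alpha\beta=(1+\rho)x$ become
$$\alpha E_1+\beta E_2-(\alpha+\beta)D=\lambda_0\rho\,(\alpha+\beta-1),$$
$$(\alpha-1-\rho)(\beta-1-\rho)=\rho(1+\rho).$$
The first equation is linear in $(\alpha,\beta)$, and is nontrivial because its constant term is nonzero. The second defines a hyperbola, which contains no line. So there are at most two solutions $(\alpha,\beta)$. Each determines $x$ and $\gamma=(1-\beta)/(1-x)$, and hence all the parameters. ∎

Two solutions can occur. With the same $\lambda_0$, the vectors
$$(\gamma,x,r,s,\lambda_1,\lambda_2)=\left(\tfrac23,\tfrac12,\tfrac56,\tfrac13,\tfrac25,\tfrac12\right)\quad\text{and}\quad\left(\tfrac13,\tfrac12,\tfrac13,\tfrac56,\tfrac12,\tfrac25\right)$$
both give $\left(\tfrac13,\tfrac13,\tfrac1{10}\right)$ in the left column of (S8) and $\lambda_0\left(\tfrac{26}{27},\tfrac13,\tfrac13\right)$ in the right column.

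The arguments with $\lambda_0$ known do not use $t_{e_0}>0$. They therefore cover the convention of [1], which sets this length to 0 in good triangles and in bad diamonds II.

### C.3 Cut edges: Theorem 2(f)

Let $e=uw$ be the cut edge. By Lemma 1(ii), it suffices to find a pair of taxa on each side whose factor $\varphi$ is known, for then $x_e=z(ab|cd)/\bigl(\varphi_u(a,b)\,\varphi_w(c,d)\bigr)$.

If $u$ lies on no cycle, choose $a,b$ separated by $u$, so that $\varphi_u(a,b)=1$. If $u=v_i$ lies on a cycle with identifiable parameters, choose $a,b$ from two other blocks $X_j,X_l$. Then $\varphi_u(a,b)$ is the expression for $z(ii|jl)/\lambda_i$ in Lemma 2, a function of those parameters. If $u$ lies on a bad diamond I, then $u=v_2$, and choosing $a\in X_1$ and $b\in X_3$ gives $\varphi_u(a,b)=1$ by (S5). The same choices work at $w$. ∎
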